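# Almost Every Bregman Loss Has a Finite Least Favorable Prior: Dimensionality Reduction Without a Finite Observation Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search for a least favorable prior becomes finite-dimensional once the prior is known to have finitely many mass points. Such guarantees are available when the observation takes finitely many values, and for scalar parameters with analytic risk. For vector parameters and continuous observations they can fail. This paper shows that failure is exceptional. For every sufficiently regular model, every compact parameter set in $\mathbb R^n$ and any finite number of moment constraints, the least favorable prior is unique and finitely supported for almost every Bregman loss. In the Gaussian and Poisson models, a random perturbation of size $\sigma$ of a given loss leaves $O((\log\frac1\sigma/\log\log\frac1\sigma)^n)$ mass points, and this order is attained in the Gaussian model. For a normal mean in a convex body dilated by $A$, a polynomially small perturbation of squared error leaves exactly the order $A^n(\log A)^{n/2}$. The method rests on the convexity of the maximal Bayesian risk as a function of the loss.

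## 1 INTRODUCTION

Suppose that a parameter $x$ in a compact set $\Omega\subset\mathbb R^n$ is to be estimated from an observation $Y\sim P_{Y|X=x}$ under a loss $\ell$. A prior $P$ has minimum Bayesian risk
$$R(P)=\inf_f \mathbb E_P[\ell(X,f(Y))],$$
and it is *least favorable* if it maximizes $R$. Under mild conditions, the Bayesian estimator of such a prior is minimax.

The maximization runs over an infinite-dimensional set. If a maximizer has $d$ mass points, it suffices to optimize their locations and weights in $\mathbb R^{nd+d}$. Dytso, Goldenbaum, Poor and Shamai (2022) obtained such a reduction for Bregman losses. They showed that $d\le N(k+1)(n+1)$ suffices when there are $k$ moment constraints and $Y$ takes $N$ values, and they identified the finiteness of $N$ as their main restriction. It excludes, for instance, the Gaussian and Poisson models.

The restriction cannot simply be deleted. For Gaussian noise and squared error, the least favorable prior on a small ball is uniform on the boundary sphere (Berry, 1990). With one analytic moment constraint, every prior occurs as a unique least favorable prior (Section 5.2).

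We show that the restriction can be deleted for *almost every* Bregman loss. The maximal Bayesian risk is convex in the generator of the loss, so its curvature is finite at almost every generator. On the other hand, a prior with many support points can be reweighted in a way that the observation barely detects but a change of loss does. Such reweightings force large curvature. Comparing the two facts bounds the support of the exact optimizer.

Section 2 gives definitions and assumptions, and Section 3 states the results. Section 4 proves the main theorem. Section 5 treats the bounded normal mean and gives examples showing that neither the exceptional set nor the regularity assumption can be removed. Two further propositions are proved in the supplementary material.

### 1.1 Notational Remarks

The closed ball with center $x$ and radius $r$ is $\mathcal B_x(r)$, and $G$ is the standard normal density on $\mathbb R^n$. The number of points in the support of $P$ is $d(P)\le\infty$. A signed measure $\nu$ *annihilates* $h$ if $\int h\,d\nu=0$. We write $H^\alpha$ for the $L^2$ Sobolev space on $\mathbb R^n$. Positive constants $c,C$ may change from line to line.

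### 1.2 Past Work

For $n=1$, finite support follows from the isolation of zeros of analytic functions (Ghosh, 1964; Kempthorne, 1987). For $n\ge2$, analyticity shows only that the support is nowhere dense and Lebesgue null (Dytso et al., 2018). Eisen (2021) obtained analogous statements for channel capacity.

For a normal mean in $[-A,A]$, Barletta and Dytso (2026a) proved that at least $cA\sqrt{\log A}$ mass points are needed. Their Fisher information bound in dimension $n$ gives $cA^n$. *Approximately* optimal distributions with few atoms can be constructed by approximating mixtures (Ma et al., 2025; Barletta and Dytso, 2026b), but this gives no upper bound on the support of an exact optimizer.

Several of our ingredients have precedents elsewhere. Generic perturbations simplify optimal measures in Lagrangian dynamics and ergodic optimization (Mañé, 1996; Contreras, 2016). Measuring complexity after a small random perturbation is the smoothed analysis of Spielman and Teng (2004). Lemma 1 is a form of the Hessian bound for Gaussian smoothing of convex functions (Abernethy et al., 2014). Its use for counting is related to degrees-of-freedom formulas in constrained regression (Meyer and Woodroofe, 2000).

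## 2 PRELIMINARIES AND PROBLEM STATEMENT

### 2.1 Bregman Divergence and Bayesian Risk

Fix a convex body $D\supseteq\Omega$ and put $\varrho=1+\max_D\|x\|$. For $\phi\in C^2(D)$ let
$$\|\phi\|_*=\max_D\big(|\phi|+\|\nabla\phi\|+\|\nabla^2\phi\|\big),\qquad \ell_\phi(u,v)=\phi(u)-\phi(v)-\langle u-v,\nabla\phi(v)\rangle .$$
Let $p(y|x)$ be the density of $Y$ with respect to a $\sigma$-finite measure $\mu$ on an arbitrary observation space. For a signed measure $\nu$ on $\Omega$, set
$$p_\nu(y)=\int p(y|x)\,d\nu(x),\qquad q_\nu(y)=\int x\,p(y|x)\,d\nu(x).$$
The conditional mean under a prior $P$ is $m_P=q_P/p_P$. Define
$$J_\phi(P)=\int\phi\,dP-\int\phi(m_P)\,p_P\,d\mu .$$

If $\phi$ is strictly convex, then $\ell_\phi$ is a Bregman divergence, and every estimator $f$ satisfies
$$\mathbb E_P[\ell_\phi(X,f(Y))]=J_\phi(P)+\mathbb E_P[\ell_\phi(m_P(Y),f(Y))] \tag{1}$$
(Banerjee et al., 2005). In that case $J_\phi$ is the minimum Bayesian risk and is concave in $P$. We also use $J_\phi$ for nonconvex $\phi$. It is linear in $\phi$, and $|J_\phi(P)|\le2\|\phi\|_*$.

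### 2.2 Moment Set

Given $k\ge0$, continuous functions $f_1,\dots,f_k$ on $\Omega$ and real numbers $c_1,\dots,c_k$, let
$$\mathcal H_k=\Big\{P:\int f_i\,dP\le c_i,\ 1\le i\le k\Big\}.$$

### 2.3 Random Perturbations

For a centered Gaussian field $\xi$ and a signed measure $\nu$, put $\|\nu\|_\xi^2=\mathbb E(\int\xi\,d\nu)^2$.

**Definition 1.** *(Matérn Field)* The Matérn field of smoothness $\gamma>0$ is the stationary centered Gaussian field on $\mathbb R^n$ with spectral density $(1+\|\omega\|^2)^{-\alpha}$, where $\alpha=\gamma+n/2$.

Its paths are $C^r$ for every integer $r<\gamma$. For this field, $\|\nu\|_\xi^2=\int|\hat\nu|^2(1+\|\omega\|^2)^{-\alpha}d\omega$. Hence $\|\nu\|_\xi>0$ for $\nu\ne0$, and
$$\Big|\int h\,d\nu\Big|\le C\|h\|_{H^\alpha}\|\nu\|_\xi . \tag{2}$$

### 2.4 Problem Statement

For $U\subseteq\mathbb R^n$ let $\underline p_U(y)=\inf_{x\in U\cap\Omega}p(y|x)$.

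**Assumption 1.** The set $\mathcal H_k$ is nonempty, and there is an integer $s\ge1$ such that:

(i) $p(y|x)$ is positive and continuous in $x\in\Omega$ for every $y$;

(ii) every point of $\Omega$ has an open neighborhood $U$ for which
$$\Phi(x)=(1,x)\,p(\cdot|x)\big/\sqrt{\underline p_U}$$
extends from $U\cap\Omega$ to a $C^s$ map $U\to L^2(\mu;\mathbb R^{n+1})$.

This holds for every $s$ in any exponential family whose natural parameter is a smooth function of $x$ with values in the interior of the natural parameter space. For uniform bounds we use a global version.

**Assumption 2.** Condition (ii) holds with a single $U\supseteq\Omega$.

Under Assumption 2, the model is called *analytic* if $\Phi$ extends holomorphically to a complex neighborhood of $\Omega$. It is *entire of order $a$* if $\Phi$ extends holomorphically to $\mathbb C^n$ with $\|\Phi(z)\|\le C\exp(C\|z\|^a)$.

Logistic and Student location models are analytic. The Gaussian location model, with any nonsingular covariance, is entire of order 2. So is the model of $n$ independent Poisson counts with $\Omega\subset(0,\infty)^n$.

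We study the maximizers in
$$W(\phi)=\max_{P\in\mathcal H_k}J_\phi(P). \tag{3}$$
They exist because $\mathcal H_k$ is weakly compact and $J_\phi$ is weakly continuous, by (i) and Scheffé's lemma. For strictly convex $\phi$ they are the least favorable priors.

## 3 MAIN RESULTS

**Theorem 1.** *(Finite Least Favorable Priors)* Let Assumption 1 hold with $s\ge3$, and let $\xi$ be a Matérn field with $2<\gamma<s$. Fix $\phi_0\in C^2(D)$ and $0<\sigma\le1$, and put $\phi=\phi_0+\sigma\xi$. Almost surely, every maximizer in (3) has finite support, and the maximizer is unique if $\phi$ is strictly convex.

Suppose that Assumption 2 also holds. Let $0<\eta<1$ and $\Lambda=16/(\eta\sqrt\sigma)$. With probability at least $1-\eta$, every maximizer $P$ satisfies:

- (a) $d(P)\le C\Lambda^{n/(s-\gamma)}$;
- (b) $d(P)\le k+C(\log\Lambda)^n$, if the model is analytic;
- (c) $d(P)\le k+C(\log\Lambda/\log\log\Lambda)^n$, if the model is entire of finite order.

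The constants do not depend on $\sigma,\eta,f_i,c_i$. In (b) and (c) they do not depend on $k$.

No condition is placed on the shape of $\Omega$. The proof puts all exceptional generators in one Borel subset of $C^2(D)$, every translate of which is null for the law of $\xi$. Thus "almost every" holds in the sense of prevalence (Hunt et al., 1992).

The perturbation can be statistically negligible. If $\nabla^2\phi_0\succeq I$ and $\sigma\|\xi\|_*\le\varepsilon<1$, then $\phi$ is strictly convex and $(1-\varepsilon)\ell_{\phi_0}\le\ell_\phi\le(1+\varepsilon)\ell_{\phi_0}$.

The next result gives the dependence on the size of the parameter set.

**Theorem 2.** *(Bounded Normal Mean)* Let $Y\sim\mathcal N(x,I_n)$, $k=0$ and $\Omega=D=A\Omega_1$, where $\Omega_1$ is a fixed convex body. Let $\phi=\|x\|^2+\sigma\xi$, where $\xi$ is a Matérn field with $\gamma>2$ and $e^{-A}\le\sigma\le A^{-3}$. With probability tending to one as $A\to\infty$, $\phi$ is strictly convex and its unique least favorable prior satisfies
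$$c\,A^n(\log A)^{n/2}\le d(P)\le C\,A^n\big(\log(1/\sigma)\big)^{n/2}.$$
The constants depend only on $\Omega_1$ and $\gamma$. The lower bound also holds for $\sigma=0$.

For $\sigma=A^{-\beta}$ with fixed $\beta\ge3$, the two bounds have the same order in every dimension.

One may instead keep the loss fixed, for example at squared error, and perturb a constraint. One derivative of the model then suffices.

**Proposition 1.** Let Assumption 1 hold, and fix a strictly convex $\phi\in C^2(D)$. Let $f=f_0+\sigma\xi$, where $f_0$ is continuous, $\sigma>0$ and $\xi$ is a Matérn field with $0<\gamma<s$. Almost surely, the following holds for Lebesgue-almost every $c_1$. If the constraint $\int f\,dP\le c_1$ is feasible and strictly lowers the maximal Bayesian risk, then every least favorable prior under it has finite support.

For the Gaussian and Poisson models, an explicit family with only $n$ parameters already produces finite support.

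**Proposition 2.** Let Assumptions 1 and 2 hold, with a model that is entire of order $a<4$ and with polynomial $f_1,\dots,f_k$. Let $\phi_0\in C^2(D)$, and let $\psi$ be the convex function $\psi(u)=\cosh(u^4)+\cos(u^4)$. For Lebesgue-almost every $t\in\mathbb R^n$, every maximizer for $\phi_0(x)+\sum_jt_j\psi(x_j)$ has finite support.

These results do not decide whether a particular unperturbed problem is exceptional.

## 4 PROOF OF THE MAIN THEOREM

### 4.1 Preliminaries

#### 4.1.1 Curvature of a Convex Function

Let $\xi$ be a centered Gaussian element of a separable Banach space. Let $\xi'$ be an independent copy, and write $\mathbb E'$ for expectation over $\xi'$. For a convex Lipschitz function $W$ on this space, define
$$\mathcal LW(\phi)=\liminf_{t\to0}\frac{\mathbb E'W(\phi+t\xi')-W(\phi)}{t^2},$$
where $t$ runs through $1,\frac12,\frac13,\dots$. The quotients are nonnegative by Jensen's inequality, and $\mathcal LW$ is Borel.

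**Lemma 1.** If $W$ is convex and $L$-Lipschitz, then $\mathbb E\,\mathcal LW(\phi_0+\sigma\xi)\le L\,\mathbb E\|\xi\|/(2\sigma)$.

*Proof.* The element $\sigma\xi+t\xi'$ has the law of $\sqrt{\sigma^2+t^2}\,\xi$. The expected numerator is therefore at most
$$L\big(\sqrt{\sigma^2+t^2}-\sigma\big)\mathbb E\|\xi\|\le \frac{Lt^2\,\mathbb E\|\xi\|}{2\sigma}.$$
Apply Fatou's lemma. ∎

#### 4.1.2 Reweighting a Prior

Fix a prior $P$ and define
$$r_\phi(x)=\int\ell_\phi(x,m_P(y))\,p(y|x)\,d\mu(y),\qquad \|\nu\|_P^2=\int\frac{p_\nu^2+\|q_\nu\|^2}{p_P}\,d\mu .$$
The risk $r_\phi$ is continuous in $x$ and linear in $\phi$.

**Lemma 2.** Let $\nu=uP$ have total mass zero, with $|u|\le\frac12$. For every $\phi\in C^2(D)$,
$$\Big|J_\phi(P+\nu)-J_\phi(P)-\int r_\phi\,d\nu\Big|\le\varrho^2\|\phi\|_*\|\nu\|_P^2, \tag{4}$$
$$\Big|\int r_\phi\,d\nu-\int\phi\,d\nu\Big|\le\varrho\|\phi\|_*\|\nu\|_P. \tag{5}$$

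*Proof.* Put $m=m_P$, $m'=m_{P+\nu}$ and $e=q_\nu-mp_\nu$. Then $e=p_{P+\nu}(m'-m)$ and $\|e\|^2\le\varrho^2(p_\nu^2+\|q_\nu\|^2)$. By the definition of $r_\phi$,
$$\int r_\phi\,d\nu=\int\phi\,d\nu-\int\big(\phi(m)p_\nu+\langle\nabla\phi(m),e\rangle\big)\,d\mu .$$
The Cauchy–Schwarz inequality gives (5). The same identity shows that the expression inside the absolute value in (4) equals $-\int\ell_\phi(m',m)p_{P+\nu}\,d\mu$. Its modulus is at most $\frac12\|\phi\|_*\int\|e\|^2/p_{P+\nu}\,d\mu$, and $p_{P+\nu}\ge p_P/2$. ∎

Let $U$ be as in Assumption 1, with $P(U)>0$. Since $p_P\ge P(U)\underline p_U$, every finitely supported $\nu$ on $U\cap\Omega$ satisfies
$$\|\nu\|_P\le P(U)^{-1/2}\sup_{\|v\|\le1}\int h_v\,d\nu,\qquad h_v(x)=\langle v,\Phi(x)\rangle_{L^2}. \tag{6}$$
The same lower bound on $p_P$ shows that $x\mapsto(1,x)p(\cdot|x)/\sqrt{p_P}$ is $L^2$-continuous near each support point of $P$.

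#### 4.1.3 Clusters of Points

**Lemma 3.** Let $\xi$ be a Matérn field with $0<\gamma<s$, and let $0<\rho\le1$. Suppose that $\nu$ is supported on at most $K$ points of $\mathcal B_z(\rho)$ and annihilates all polynomials of degree less than $s$. If $h\in C^s(\mathbb R^n)$ has its derivatives of order $s$ bounded by one, then
$$\Big|\int h\,d\nu\Big|\le C\rho^{s-\gamma}\|\nu\|_\xi,\qquad C=C(n,s,\gamma,K).$$

*Proof.* After subtracting a Taylor polynomial, we may assume $|h(x)|\le C\|x-z\|^s$. Choose a smooth kernel $\theta$, supported in $\mathcal B_0(1)$, that reproduces polynomials of degree less than $s$. Put $\rho_j=2^{-j}\rho$ and $\theta_j=\rho_j^{-n}\theta(\cdot/\rho_j)$, and set
$$h_0=h*\theta_0,\qquad h_j=h*(\theta_j-\theta_{j-1})\quad(j\ge1).$$
Then $h=\sum_jh_j$ pointwise. Taylor's theorem gives $|\partial^\beta h_j|\le C_\beta\rho_j^{s-|\beta|}$ on $\mathcal B_z(2\rho)$ for every multi-index $\beta$.

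Let $\chi$ be smooth and supported in $\mathcal B_0(1)$, with $\chi(0)=1$. If $x_i$ are the atoms of $\nu$, put
$$\chi_j(x)=1-\prod_i\big(1-\chi((x-x_i)/\rho_j)\big).$$
This function equals one at the atoms, is supported in $K$ balls of radius $\rho_j$, and satisfies $|\partial^\beta\chi_j|\le C_\beta\rho_j^{-|\beta|}$. Hence $\|\chi_jh_j\|_{H^l}\le C_l\rho_j^{s+n/2-l}$ for all integers $l\ge0$. Interpolation gives $\|\chi_jh_j\|_{H^\alpha}\le C\rho_j^{s-\gamma}$. Apply (2) and sum over $j$. ∎

### 4.2 The Key Inequality

Call $\nu$ *admissible* if it annihilates $1,f_1,\dots,f_k$.

**Lemma 4.** Let Assumption 1 hold. Let $\xi$ be any centered Gaussian element of $C^2(D)$, and put $b^2=\mathbb E\|\xi\|_*^2$. Suppose that $\mathcal LW(\phi)<\infty$, with $W$ as in (3), and set
$$B=\varrho\Big(2\sqrt{\|\phi\|_*\,\mathcal LW(\phi)}+b\Big).$$
Then every maximizer $P$ and every admissible, finitely supported $\nu$ on $\operatorname{supp}P$ satisfy
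$$\|\nu\|_\xi\le B\|\nu\|_P. \tag{7}$$
If $\phi=\phi_0+\sigma\xi$ with $0<\sigma\le1$, then $\mathcal LW(\phi)<\infty$ almost surely, and
$$\mathbb EB\le3\varrho\sqrt{b(\|\phi_0\|_*+b)/\sigma}. \tag{8}$$

*Proof.* The function $W$ is a maximum of linear functionals of norm at most 2. Lemma 1 gives $\mathbb E\,\mathcal LW(\phi_0+\sigma\xi)\le b/\sigma$, and (8) follows from the Cauchy–Schwarz inequality.

To prove (7), first let $\nu=uP$ be admissible with $u$ bounded. For every real $a$, the measure $P+ta\nu$ belongs to $\mathcal H_k$ when $t$ is small. Optimality of $P$ and (4) give $\int r_\phi\,d\nu=0$.

Put $M=\varrho^2\|\phi\|_*\|\nu\|_P^2$. For $\psi\in C^2(D)$ we have $W(\phi+t\psi)\ge J_{\phi+t\psi}(P+ta\nu)$. Hence (4) yields
$$\liminf_{t\to0}\frac{W(\phi+t\psi)-W(\phi)-tJ_\psi(P)}{t^2}\ge a\int r_\psi\,d\nu-a^2M. \tag{9}$$
The numerator is nonnegative for every $t$, since $W(\phi+t\psi)\ge J_{\phi+t\psi}(P)$.

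Take $\psi=\xi'$ and $a=\lambda\int r_{\xi'}\,d\nu$, with $\lambda>0$. As $\mathbb E'J_{\xi'}(P)=0$, Fatou's lemma gives
$$\mathcal LW(\phi)\ge(\lambda-\lambda^2M)\,\mathbb E'\Big(\int r_{\xi'}\,d\nu\Big)^2 .$$
Optimizing over $\lambda$ shows that the last expectation is at most $4M\,\mathcal LW(\phi)$. Inequality (5) is homogeneous in $\nu$, so it applies here. Together with Minkowski's inequality, it gives (7) for $\nu=uP$.

Now let $\nu=\sum_ia_i\delta_{x_i}$ be admissible, with $x_i\in\operatorname{supp}P$. Put
$$\nu_\varepsilon=\sum_ia_i\,P(\,\cdot\mid\mathcal B_{x_i}(\varepsilon)).$$
This measure has a bounded density with respect to $P$. By mean-square continuity of $\xi$ and the continuity noted after (6), it converges to $\nu$ in both seminorms of (7).

The integrals of $1,f_1,\dots,f_k$ against $\nu_\varepsilon$ tend to zero. They lie in the finite-dimensional range of the linear map $u\mapsto\int(1,f_1,\dots,f_k)u\,dP$ on bounded functions. A right inverse of this map provides $u_\varepsilon$ such that $\nu_\varepsilon-u_\varepsilon P$ is admissible and $\|u_\varepsilon\|_\infty\to0$. Both seminorms of $u_\varepsilon P$ tend to zero, so (7) passes to the limit. ∎

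For a Matérn field, (7) has the following consequence.

**Lemma 5.** *(Counting)* Let $\mathcal U$ be a finite-dimensional space of functions on $\Omega$ containing the constants, and let $E\subseteq\Omega$. Suppose that $\|\nu\|_P\le\varepsilon\|\nu\|_\xi$ whenever $\nu$ annihilates $\mathcal U$ and is supported on at most $\dim\mathcal U+k+1$ points of $E$. If $B\varepsilon<1$, then $E$ contains at most $\dim\mathcal U+k$ points of $\operatorname{supp}P$.

*Proof.* Any $\dim\mathcal U+k+1$ such points carry a nonzero admissible $\nu$ that annihilates $\mathcal U$. Then $0<\|\nu\|_\xi\le B\varepsilon\|\nu\|_\xi$, which is impossible. ∎

### 4.3 Proof of Theorem 1: Finiteness and Uniqueness

Fix $\phi$ with $\mathcal LW(\phi)<\infty$, and let $P$ be a maximizer.

*Finiteness.* Let $z\in\operatorname{supp}P$, with neighborhood $U$ from Assumption 1. After multiplication by a fixed cutoff equal to one near $z$, the functions $h_v$ in (6) are uniformly bounded in $C^s(\mathbb R^n)$. Let $\mathcal U$ be the polynomials of degree less than $s$.

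By Lemma 3, for small $\rho$ the estimate required in Lemma 5 holds on $E=\Omega\cap\mathcal B_z(\rho)$ with $\varepsilon=CP(U)^{-1/2}\rho^{s-\gamma}$. This tends to zero with $\rho$. Thus some ball around $z$ contains only finitely many support points. The support is compact, so it is finite.

*Uniqueness.* Let $\phi$ be strictly convex, and let $P'$ be another maximizer. Then
$$W(\phi+t\xi')\ge W(\phi)+t\max\{J_{\xi'}(P),J_{\xi'}(P')\}.$$
The maximum has expectation $\frac12\mathbb E'|J_{\xi'}(P)-J_{\xi'}(P')|$, which must vanish because $\mathcal LW(\phi)<\infty$.

Let $\widetilde P$ be the law of $m_P(Y)$ under $P$, so that $J_\psi(P)=\int\psi\,d(P-\widetilde P)$. Define $\widetilde P'$ similarly. Since $\|\cdot\|_\xi$ is a norm, we obtain
$$P-P'=\widetilde P-\widetilde P'.$$

Apply (1), under each of $P$ and $P'$, to the conditional mean of $(P+P')/2$. The Bayesian risk of this mixture cannot exceed $W(\phi)$, so $m_P=m_{P'}$ almost everywhere. Writing $\|\cdot\|_1$ for total variation, it follows that
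$$\|P-P'\|_1=\|\widetilde P-\widetilde P'\|_1\le\int|p_{P-P'}|\,d\mu\le\Big(1-\int\underline p_\Omega\,d\mu\Big)\|P-P'\|_1 .$$
The last step uses $p_{P-P'}=\int(p(\cdot|x)-\underline p_\Omega)\,d(P-P')(x)$. Assumption 1(i) and compactness give $\underline p_\Omega>0$. Hence $P=P'$.

### 4.4 Proof of Theorem 1: The Bounds Under Assumption 2

Now (6) holds on all of $\Omega$ with $P(U)=1$. By (8) and Markov's inequality, $B\le C\Lambda$ with probability at least $1-\eta$. We work on this event.

(a) The constants in the finiteness argument are now uniform in $z$ and $P$. Each ball of radius $\rho=c\Lambda^{-1/(s-\gamma)}$ therefore contains a bounded number of support points. The set $\Omega$ is covered by $C\rho^{-n}$ such balls.

(b) Cover $\Omega$ by finitely many balls $\mathcal B_{z_i}(\tau)$ such that $\Phi$ is bounded and holomorphic on the concentric polydiscs of radius $4\tau$. Take a subordinate smooth partition of unity $(\chi_i)$ on $\Omega$. Let $\mathcal U$ be spanned by the functions $\chi_ix^\beta$ with $|\beta|\le l$, so that $\dim\mathcal U\le Cl^n$.

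Let $T_{i,l}$ denote Taylor expansion of degree $l$ at $z_i$. Cauchy's estimates give
$$\|\chi_i(h_v-T_{i,l}h_v)\|_{H^\alpha}\le C2^{-l}\qquad(\|v\|\le1).$$
By (2) and (6), Lemma 5 applies with $E=\Omega$ and $\varepsilon=C2^{-l}$. Take $l=\lceil C\log\Lambda\rceil$.

(c) If the order is $a$, apply Cauchy's estimates on polydiscs of radius $l^{1/a}$. This improves $\varepsilon$ to $C^ll^{-l/a}$. Then $l=\lceil C\log\Lambda/\log\log\Lambda\rceil$ suffices. ∎

## 5 EXAMPLES

### 5.1 Bounded Normal Mean: Proof of Theorem 2

We use the usual optimality condition. If $k=0$, $\phi$ is strictly convex and $P$ is least favorable, then
$$r_\phi(x)\le W(\phi)\qquad(x\in\Omega). \tag{10}$$
To see this, let $P_t=(1-t)P+t\delta_x$. By (1),
$$W(\phi)\ge J_\phi(P_t)\ge(1-t)W(\phi)+t\,\mathbb E[\ell_\phi(x,m_{P_t}(Y))\mid X=x].$$
Rearrange and let $t\to0$.

**Step 1: Comparison with squared error.** Stationarity, Fernique's theorem and a union bound over unit cubes give $b\le C\sqrt{\log A}$. By (8), with probability tending to one,
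$$\|\xi\|_*\le\log A,\qquad B\le A^3/\sqrt\sigma .$$
We work on this event, with $A$ large. Then $\ell_\phi(u,v)=(1+o(A^{-2}))\|u-v\|^2$ uniformly. In particular, $\phi$ is strictly convex. Let $P$ be its least favorable prior, and put $p=p_P=P*G$.

By Brown's (1971) identity, a prior $Q$ has squared-error Bayesian risk $n-I(p_Q)$, where $I(p)=\int\|\nabla p\|^2/p$. The maximum of this risk lies between $n-CA^{-2}$ and $n-cA^{-2}$. The first bound follows by dilating a fixed prior of finite Fisher information, and the second from $I(p_Q)\ge n^2/\mathbb E\|Y\|^2$. Comparing the two losses and using (10), we obtain
$$I(p)\le CA^{-2},\qquad \mathbb E\big[\|x-m_P(Y)\|^2\mid X=x\big]\le n\quad(x\in\Omega). \tag{11}$$
Thus $\|\nabla p\|_{L^1}\le C/A$. The $L^1$ Sobolev inequality and Hölder's inequality give, for every measurable $E$,
$$\int_Ep\le C\operatorname{vol}(E)^{1/n}/A. \tag{12}$$

**Step 2: The lower bound.** We use a band-limited test function with a sign condition, as in linear programming bounds for packings (Cohn and Elkies, 2003). Choose a real Schwartz function $u$ with compactly supported Fourier transform and $\int\|x\|^2u^2<\int u^2$. Normalize $\zeta=(1-\|x\|^2)u^2$ to have integral one. For $\rho\le1$, put $\zeta_\rho=\rho^{-n}\zeta(\cdot/\rho)$.

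Then $\zeta_\rho=G*\kappa$, where $\hat\kappa(\omega)=\hat\zeta(\rho\omega)e^{\|\omega\|^2/2}$, and $\int\kappa=1$. Since $\hat\kappa$ is supported in a ball of radius $C/\rho$, bounding its derivatives gives $\int\|z\|\,|\kappa(z)|\,dz\le e^{C/\rho^2}$. Therefore
$$\|P*\zeta_\rho-p\|_{L^1}=\|p*\kappa-p\|_{L^1}\le e^{C/\rho^2}\|\nabla p\|_{L^1}\le\tfrac12$$
for $\rho=C'/\sqrt{\log A}$ with $C'$ large.

Let $E$ be the $\rho$-neighborhood of $\operatorname{supp}P$. Outside $E$ we have $P*\zeta_\rho\le0$, so $\int_Ep\ge\frac12$. By (12), $d(P)\rho^n\ge cA^n$. This is the lower bound, and the argument applies equally when $\sigma=0$.

**Step 3: A lower bound on the marginal density.** Put $t(y)=\operatorname{dist}(y,\Omega)$. We claim that
$$p(y)\ge A^{-C}e^{-3t(y)^2/5}. \tag{13}$$
Since $m_P=y+\nabla\log p$, Stein's (1981) risk formula turns (11) into
$$G*\big(2\Delta\log p+\|\nabla\log p\|^2\big)\le0\quad\text{on }\Omega.$$
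By Jensen's inequality, $w=\exp(\frac12G*\log p)$ is superharmonic in the interior of $\Omega$.

Apply (12) to the $2\tau A$-neighborhood of $\partial\Omega$. For a small fixed $\tau>0$, it shows that at least half the mass of $P$ lies at distance at least $\tau A$ from $\partial\Omega$. Hence some $z$ satisfies
$$\mathcal B_z(\tau A)\subseteq\Omega,\qquad P(\mathcal B_z(1))\ge cA^{-n}.$$
It follows that $\log p(y)\ge-C\log A-\|y-z\|^2$, so $w\ge A^{-C}$ on $\mathcal B_z(1)$. The mean value inequality on balls of radius $3\tau A/4$ extends this bound to $\mathcal B_z(\tau A/4)$, with a larger $C$.

Fix $x\in\Omega$. Let $E_j$ be the ball with center $x+\theta^j(z-x)$ and radius $r_j=\theta^j\tau A/4$. By convexity, the concentric ball of radius $4r_j$ lies in $\Omega$. Choose $\theta<1$ close to one, depending only on $\tau$ and $\Omega_1$. Then every ball of radius $3r_{j+1}$ centered in $E_{j+1}$ contains $E_j$ and lies in $\Omega$. Thus
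$$\min_{E_{j+1}}w\ge3^{-n}\min_{E_j}w.$$

After $O(\log A)$ steps we reach a point within distance one of $x$ at which $w\ge A^{-C}$. Jensen's inequality gives $w^2\le P*G*G$. Consequently
$$P\big(\mathcal B_x(C\sqrt{\log A})\big)\ge A^{-C}.$$
Taking $x$ to be the point of $\Omega$ nearest to $y$ proves (13).

**Step 4: The upper bound.** Let $\nu$ be finitely supported on $\Omega$, with $\|\nu\|_\xi=1$. Since $q_\nu=yp_\nu+\nabla p_\nu$, inequality (13) gives
$$\|\nu\|_P^2\le A^C\int(1+t^2)\big(p_\nu^2+\|\nabla p_\nu\|^2\big)e^{3t^2/5}\,dy. \tag{14}$$
Put $l=\lceil\alpha\rceil$. Applying (2) with a cutoff supported in the unit neighborhood of $\Omega$ gives
$$|p_\nu(y)|+\|\nabla p_\nu(y)\|\le A^Ce^{-2t(y)^2/5},\qquad|\hat\nu(\omega)|\le A^C(1+\|\omega\|)^l. \tag{15}$$

Let $L=(\operatorname{diam}\Omega_1+3)A$ and $1\le T\le A$. Let $\mathcal U$ consist of the real trigonometric polynomials with frequencies $\omega\in(2\pi/L)\mathbb Z^n$, $\|\omega\|\le T$. Then $\dim\mathcal U\le C(AT)^n$. If $\nu$ annihilates $\mathcal U$, Poisson summation gives
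$$\sum_{j\in\mathbb Z^n}p_\nu(y+Lj)=L^{-n}\sum_{\|\omega\|>T}e^{-\|\omega\|^2/2}\hat\nu(\omega)e^{i\langle\omega,y\rangle}.$$

When $t(y)\le T/2$, we have $t(y+Lj)\ge2A\|j\|$ for $j\ne0$. The identity, its gradient and (15) then yield
$$|p_\nu(y)|+\|\nabla p_\nu(y)\|\le A^Ce^{-2T^2/5}.$$
Use this bound in (14) where $t\le T/2$, and use (15) elsewhere. The result is $\|\nu\|_P\le A^Ce^{-T^2/50}$.

Lemma 5 therefore applies with $T=C\sqrt{\log(1/\sigma)}$, which is at most $A$ for large $A$. This gives $d(P)\le C(AT)^n$. ∎

### 5.2 Gaussian Noise with One Moment Constraint

Let $Y\sim\mathcal N(x,I_n)$, $\Omega=D=[-1,1]^n$ and $\phi_0=\|x\|^2$. Given any prior $P_0$, let $f_1$ be the risk function of $m_{P_0}$, which is analytic, and let $c_1=J_{\phi_0}(P_0)$. By (1), every $Q\in\mathcal H_1$ satisfies
$$J_{\phi_0}(Q)\le J_{\phi_0}(P_0)-\int\big\|\nabla\log(p_Q/p_{P_0})\big\|^2p_Q\,dy. \tag{16}$$
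Hence $P_0$ is the unique least favorable prior. The exceptional set in Theorem 1 can therefore not be removed.

The same example shows that the order in Theorem 1(c) is attained. Let $P_0$ be uniform, and let $Q$ be a maximizer for $\phi_0+\sigma\xi$. The integral in (16) is at most $4\sigma\|\xi\|_*$, which is at most $\sqrt\sigma$ with probability tending to one as $\sigma\to0$.

Both marginal densities are bounded above and below on $\Omega$. Poincaré's inequality therefore gives $\lambda\in[c,C]$ such that
$$F(y)=\int e^{\langle x,y\rangle}\,d\nu(x),\qquad\nu=e^{-\|x\|^2/2}(Q-\lambda P_0),$$
satisfies $\|F\|_{L^2(\Omega)}\le C\sigma^{1/4}$.

Let $l$ be the largest integer with $(4l)!\le\sigma^{-1/4}$. The Taylor polynomial of $F$ of degree $4l$ then has $L^2(\Omega)$ norm at most $C^l/(4l)!$. By expansion in Legendre polynomials, the absolute coefficients of a polynomial of degree $O(l)$ sum to at most $C^l$ times its $L^2(\Omega)$ norm. Thus
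$$\Big|\int x^\beta\,d\nu\Big|\le C^l\frac{(2l)!}{(4l)!}\le\frac{C^l}{(2l)!}\qquad(|\beta|\le2l).$$

If $d(Q)<\binom{l+n}{n}$, some polynomial $u$ of degree at most $l$ and unit $L^2(\Omega)$ norm vanishes on $\operatorname{supp}Q$. Then $c\le|\int u^2d\nu|\le C^l/(2l)!$, which is false for large $l$. Consequently
$$d(Q)\ge c\left(\frac{\log(1/\sigma)}{\log\log(1/\sigma)}\right)^n .$$

### 5.3 Uniform Model

Some regularity of the model is necessary. Let $Y$ be uniform on $(0,x)$, with $\Omega=[1,100]$ and $k=0$. We show that no finitely supported prior is least favorable for any $\phi$ with $1\le\phi''\le3$.

A prior with weights $w,1-w$ at $a<a'$ has squared-error Bayesian risk
$$\frac{(a'-a)^2}{1/w+a'/(a(1-w))}.$$
This is less than $100$ when $a=1$, and it equals $2500/6$ for equal weights at $50$ and $100$. The loss $\ell_\phi$ lies between $\frac12$ and $\frac32$ times squared error. Hence a least favorable prior cannot be supported in a set $\{1,a'\}$.

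A finitely supported least favorable prior $P$ would therefore have an atom $a$ with $1<a<\max\operatorname{supp}P$. At $y=a$, its conditional mean jumps from $m_-$ to $m_+$, where $a<m_-<m_+$. Since $r_\phi(x)=x^{-1}\int_0^x\ell_\phi(x,m_P(y))\,dy$,
$$r_\phi'(a+)-r_\phi'(a-)=\frac{\ell_\phi(a,m_+)-\ell_\phi(a,m_-)}{a}>0.$$
The proof of (10) applies for $x\le\max\operatorname{supp}P$, and equality holds at the atoms because $\int r_\phi\,dP=W(\phi)$. So $a$ is an interior maximum of $r_\phi$, which contradicts the upward jump of the derivative.

## 6 CONCLUSION

In regular models, almost every Bregman loss admits an exact finite-dimensional formulation of the least favorable prior problem, whatever the observation space and the parameter dimension. In analytic models, the number of mass points is polylogarithmic in the inverse size of the perturbation.

Two questions are not settled here. One is whether unperturbed squared error gives finite support on every polytope in Gaussian noise. The other is when projected gradient ascent reaches the global maximum of the finite-dimensional problem.

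# Supplementary Material

## A PROOF OF PROPOSITION 1

Let $P^\circ$ be an unconstrained least favorable prior, and put $R^\circ=J_\phi(P^\circ)$. For $R<R^\circ$ define
$$W_R(f)=\max\Big\{-\int f\,dP:\ J_\phi(P)\ge R\Big\}.$$
This function is convex and 1-Lipschitz in $f\in C(\Omega)$ and monotone in $R$, so it is jointly measurable. By Lemma 1 and Fubini's theorem, almost surely $\mathcal LW_R(f)<\infty$ for almost every $R<R^\circ$.

Fix such $f$ and $R$, and let $P$ attain $W_R(f)$. Let $\nu=uP$, with $u$ bounded, annihilate the three continuous functions $1,f,r_\phi$. With $M=\varrho^2\|\phi\|_*\|\nu\|_P^2$, put
$$P_t=(1-\theta)(P+ta\nu)+\theta P^\circ,\qquad\theta=\frac{t^2a^2M}{R^\circ-R}.$$
By (4) and concavity, $J_\phi(P_t)\ge R$ for small $t$. Using $P_t$ as a competitor gives, for every $\psi\in C(\Omega)$,
$$\liminf_{t\to0}\frac{W_R(f+t\psi)-W_R(f)+t\int\psi\,dP}{t^2}\ge-a\int\psi\,d\nu-\frac{2\|f\|_\infty a^2M}{R^\circ-R}.$$

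The numerator is nonnegative. Take $\psi=\xi'$ and $a=-\lambda\int\xi'\,d\nu$, and argue as after (9). We obtain $\|\nu\|_\xi\le B'\|\nu\|_P$, where $B'<\infty$ does not depend on $\nu$. The approximation in Lemma 4 extends this to finitely supported measures on $\operatorname{supp}P$ that annihilate $1,f,r_\phi$. The finiteness argument of Section 4.3 uses only this inequality and $0<\gamma<s$. Hence $P$ has finite support.

It remains to pass from $R$ to $c_1$. The constrained maximal risk $V(c_1)$ is concave and nondecreasing, and it eventually equals $R^\circ$. On the interval where $V<R^\circ$, it is therefore strictly increasing with a locally Lipschitz inverse.

Strict monotonicity implies that every least favorable prior for $c_1$ attains $W_{V(c_1)}(f)$. The inverse maps the null set of exceptional values of $R$ to a null set of values of $c_1$. ∎

## B PROOF OF PROPOSITION 2

The expansion $\psi(u)=2\sum_{j\ge0}u^{16j}/(4j)!$ shows that $\psi$ is convex. Apply Lemma 4 with $\sigma=1$ and $\xi=\sum_jt_j\psi(x_j)$, where $t$ is standard normal. For almost every $t$, every maximizer $P$ satisfies
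$$\Big|\int\psi(x_j)\,d\nu\Big|\le B\Big\|\int\Phi\,d\nu\Big\|_{L^2},\qquad1\le j\le n,$$
for all admissible, finitely supported $\nu$ on $\operatorname{supp}P$.

By the Riesz representation theorem, there is $v_j$ such that all these $\nu$ annihilate $\psi(x_j)-h_{v_j}(x)$. On $\operatorname{supp}P$, this difference is therefore a linear combination of $1,f_1,\dots,f_k$. Hence
$$\operatorname{supp}P\subseteq\mathcal Z=\{z\in\mathbb C^n:\psi(z_j)=g_j(z),\ 1\le j\le n\},$$
where the $g_j$ are entire and $|g_j(z)|\le C\exp(C\|z\|^a)$.

Write $\psi(u)=2\cosh(w)\cosh(iw)$ with $w=(1+i)u^4/2$. For integers $l\ge1$, the circle $|w|=\pi l$ stays at distance at least $\pi/2$ from the zeros of both factors. On it,
$$|\psi(u)|\ge c\,e^{|\operatorname{Re}w|+|\operatorname{Im}w|}\ge c\,e^{|u|^4/\sqrt2}.$$

Since $a<4$, for large $l$ the set $\mathcal Z$ misses the boundary of the polydisc of radius $(\sqrt2\pi l)^{1/4}$. Its part inside the polydisc is a compact complex analytic subset of $\mathbb C^n$, and is therefore finite. For large $l$ the polydisc contains $\Omega$, so $\operatorname{supp}P$ is finite. ∎
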